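# Tight Approximations for Fair-Range Clustering without Enumerating Label Patterns

Claude

*Autonomous unpublished manuscript*

## Abstract

In fair-range clustering, every facility carries a subset of $\ell$ labels, and at most $k$ facilities are opened so that the count of each label lies in a prescribed range. Feasibility can be decided in $(k+1)^{O(\ell)}n^{O(1)}$ time. In contrast, the known algorithms with optimal approximation ratios spend a factor of $2^{k\ell}$ on guessing the labels of every opened facility. We show that this factor is unnecessary. In arbitrary metric spaces and for every fixed $\varepsilon>0$, we obtain the ratios $1+2e^{-1}+\varepsilon$ for fair-range $k$-median and $1+8e^{-1}+\varepsilon$ for fair-range $k$-means in $k^{O(k+\ell)}n^{O(1)}$ time, with no range violated. The ratios are optimal under Gap-ETH, and a factor of $k^{\Omega(\ell)}$ is necessary under ETH. The main ingredient is a pseudo-polynomial-time $(1-e^{-1}-\varepsilon)$-approximation for maximum coverage under exact linear constraints. It rests on an inequality stating that arbitrary events on the blocks of a random partition are almost as hard to avoid simultaneously as independent events.

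## 1 Introduction

When cluster centers serve as a summary of a population, one may want each demographic group to receive neither too few nor too many of them. Fair-range clustering expresses this requirement. In the notation of Zhang et al. [2024], an instance $(\ell,k,\mathcal C,\mathcal F,\vec\alpha,\vec\beta,\rho,\tau)$ has clients $\mathcal C$ and facilities $\mathcal F$ in a metric space with distance function $\delta$. Each facility $f$ has a label set $\tau(f)\subseteq\{1,\dots,\ell\}$, and $\vec\alpha,\vec\beta$ are vectors of nonnegative integers. A nonempty set $\mathcal H\subseteq\mathcal F$ is feasible if $|\mathcal H|\le k$ and each label $t$ occurs on at least $\alpha_t$ and at most $\beta_t$ of its members. The task is to minimize
$$\operatorname{cost}(\mathcal H)=\sum_{c\in\mathcal C}\min_{f\in\mathcal H}\delta^\rho(c,f)$$
over the feasible sets. The cases $\rho=1$ and $\rho=2$ are *fair-range $k$-median* (`FkMed`) and *fair-range $k$-means* (`FkMeans`). We write $n=|\mathcal C\cup\mathcal F|$.

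Deciding feasibility is NP-hard [Thejaswi et al., 2021], so these problems are studied with $k$ and $\ell$ as parameters. The achievable ratios are well understood. In general metrics, Thejaswi et al. [2022, 2024] obtained $1+2e^{-1}+\varepsilon$ for `FkMed` and $1+8e^{-1}+\varepsilon$ for `FkMeans` in $2^{k\ell}(k\varepsilon^{-1})^{O(k)}n^{O(1)}$ time. Under Gap-ETH, no fixed-parameter algorithm has better ratios, even for $\ell=1$ [Cohen-Addad et al., 2019]. In Euclidean spaces, Zhang et al. [2024] obtained $1+\varepsilon$ with parameter dependence $2^{(k\varepsilon^{-1})^{O(1)}+k\ell}$.

The term $k\ell$ has the same origin in both exponents. The algorithms enumerate *label patterns*, that is, the label sets of all $k$ facilities of an optimal solution. Even without regard to order, there are $2^{\Theta(k\ell)}$ patterns once $\ell\ge2\log_2k$. Yet feasibility depends only on the vector of label counts, which takes at most $(k+1)^\ell$ values. Algorithms that work with count vectors have so far given weaker guarantees. One handles only lower bounds and opens $2k$ facilities [Thejaswi et al., 2022]. Another has ratios $O(\log k)$ and $O(\log^2k)$ [Gadekar and Thejaswi, 2025]. This raises a question: *do the optimal ratios require label patterns, or do label counts suffice?*

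We show that counts suffice in general metrics. Theorem 2 in Section 3.4 attains both optimal ratios in $k^{O(k+\ell)}n^{O(1)}$ time for fixed $\varepsilon$. For $\ell=k$, the parameter dependence drops from $2^{\Theta(k^2)}$ to $2^{O(k\log k)}$. Theorem 3 in Section 3.5 shows that the dependence on $\ell$ is optimal up to the constant in the exponent, however much time is allowed as a function of $k$ alone.

The main step is Theorem 1 in Section 3.3, which concerns maximum coverage. It attains the ratio $1-e^{-1}-\varepsilon$, which is optimal [Feige, 1998], while satisfying packing, covering and equality constraints exactly. Its running time is polynomial in the number of possible count vectors. In particular, it is polynomial for any constant number of constraints with polynomially bounded nonnegative integer coefficients.

### 1.1 Other Related Work

If every facility has one label, constant ratios are achievable in polynomial time [Hotegni et al., 2023]. Without labels, a recent preprint gives the ratio $1+2e^{-1}+\varepsilon$ for $k$-median in polynomial time [OpenAI, 2026]. Range constraints on overlapping groups also arise in committee selection [Celis et al., 2018].

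The work closest to Theorem 1 is that of Mizrachi et al. [2019]. For monotone submodular objectives and a constant number of constraints, they obtain the ratio $1-e^{-1}-\varepsilon$, but satisfy the lower bounds only up to a factor of $1-\varepsilon$. They also introduced *greedy dynamic programming*, of which our Algorithm 1 is a variant. Exact constraints can be encoded as a path in a graph of count vectors, where the method of Chekuri and Pál [2005] gives a logarithmic ratio in quasi-polynomial time. Inamdar [2027] obtains $1-e^{-1}-\varepsilon$ over the common independent $k$-sets of $t$ matroids, with parameter dependence $2^{O((tk^2/\varepsilon)\log(tk/\varepsilon))}$. Using one matroid per label again puts $k\ell$ in the exponent. These three results allow general submodular objectives, whereas ours is for coverage.

Our inequality for random partitions is related to the Brascamp–Lieb inequalities for permutations [Carlen et al., 2006, Barthe et al., 2011]. Those bound the expectation of a product by a product of $L^p$ norms. We use the standard method of induction over coordinates, but replace the norms by a mean for which the loss is only $O(r^{-1}\log r)$ on $r$ blocks.

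### 1.2 Preliminaries

Let $[i]=\{1,\dots,i\}$ and $\delta^\rho(c,\mathcal H)=\min_{f\in\mathcal H}\delta^\rho(c,f)$. Throughout, $\rho\in\{1,2\}$ and $\epsilon\in(0,0.5)$. Weights and vectors are extended to sets by summation, and vectors are compared coordinatewise. By concavity,
$$1-e^{-\gamma x}\ge\gamma(1-e^{-x})\qquad\text{for }\gamma\in[0,1],\ x\ge0.\tag{1}$$

We use the following coreset theorem.

**Lemma 1 (Feldman and Langberg [2011], Cohen-Addad et al. [2021])** *A randomized polynomial-time algorithm computes a set $\tilde{\mathcal C}\subseteq\mathcal C$ of size $(k\epsilon^{-1}\log n)^{O(1)}$ and positive weights $w$ such that the following holds with probability at least $5/6$. Every nonempty $\mathcal H\subseteq\mathcal F$ with $|\mathcal H|\le k$ satisfies*
$$\operatorname{cost}_w(\mathcal H):=\sum_{c\in\tilde{\mathcal C}}w(c)\delta^\rho(c,\mathcal H)\in[1-\epsilon,1+\epsilon]\operatorname{cost}(\mathcal H).$$

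Most of our work concerns the following problem.

**Definition 1 (range-constrained coverage)** *An instance consists of a finite universe $\mathcal U$ with weights $\omega\ge0$, a set $\mathcal F$ of $m$ facilities, and vectors $\vec\alpha,\vec\beta\in\mathbb Z_{\ge0}^q$. Each facility $f$ has a set $\mathcal U(f)\subseteq\mathcal U$ and a vector $v(f)\in\mathbb Z_{\ge0}^q$. Write $\mathcal U(\mathcal H)=\bigcup_{f\in\mathcal H}\mathcal U(f)$. The task is to maximize $\omega(\mathcal U(\mathcal H))$ over all $\mathcal H\subseteq\mathcal F$ with $\vec\alpha\le v(\mathcal H)\le\vec\beta$.*

The set of *count vectors* of such an instance is $\Lambda=\{x\in\mathbb Z^q:\vec0\le x\le\vec\beta\}$, and $W=|\Lambda|=\prod_t(\beta_t+1)$. We assume $m\ge2$, since the other cases are trivial.

## 2 An Overview of the Algorithms

Like the earlier algorithms, we start from the framework of Cohen-Addad et al. [2019], which guesses a ball around a client near each optimal facility. Any solution that meets all the balls has ratio about $3^\rho$, and a dynamic program over count vectors can find a feasible one. To reach $1+(3^\rho-1)e^{-1}$, the facilities must also complement each other. This is a coverage problem, and its objective does not decompose along the dynamic program.

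Suppose that we nevertheless keep only the most valuable partial solution for each count vector. The stored solution may then cover the very elements that the remaining optimal facilities would have covered. Our first observation is that this does little harm on a short random prefix of the facilities. On a random *block* containing a $1/r$ fraction of them, the dynamic program collects almost a $1/r$ fraction of the value of the optimal solution. It also reproduces the count vector of that solution on the block. This holds for any *prices* on the universe that are independent of the block.

We therefore split the facilities randomly into a constant number $r$ of blocks and guess the optimal count vector of each. This ensures feasibility, but all the blocks may cover the same elements. The natural remedy is to lower the prices of elements covered by other blocks. However, the prices would then depend on the partition, and the guarantee for a single block would no longer apply.

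Instead, we let the blocks exchange no information. Each block learns its prices from its own sequence of independent *trial blocks*, whose solutions are discarded. A constant number of trials suffices, so only a constant number of count vectors must be guessed. If the $r$ real blocks were independent, their solutions would together cover about a $1-e^{-1}$ fraction of the optimum.

The real blocks are not independent, since they form a partition. Moreover, the output of the dynamic program need not be a monotone or stable function of its block. The last ingredient is thus an inequality for *arbitrary* events on the blocks. It shows that each element is covered with almost the probability that independence would give.

## 3 The Algorithms

Sections 3.1–3.3 solve range-constrained coverage. There we fix a feasible instance, an optimal solution $\mathcal O$, and its value $opt=\omega(\mathcal U(\mathcal O))$. We use integer parameters $r\ge3$ and $L\ge2$, and set $M=rL$. Section 3.4 returns to clustering, and Section 3.5 gives the lower bound. The lemmata are proved in the appendices.

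### 3.1 Selecting Facilities from a Random Block

A *block* is a sequence of distinct facilities. A *random block* contains each facility independently with probability $1/r$, in uniformly random order. The *true target* of a block $J$ is $v(\mathcal O\cap J)$. It belongs to $\Lambda$ because $\vec0\le v(\mathcal O\cap J)\le v(\mathcal O)\le\vec\beta$.

> **Algorithm 1: Selection within a block**
>
> **Input:** A block $J=(f_1,\dots,f_h)$, a target $s\in\Lambda$, and prices $\lambda:\mathcal U\to\mathbb R_{\ge0}$
>
> **Output:** A set $\mathcal P\subseteq J$ with $v(\mathcal P)=s$, or failure
>
> 1. Set $T_0[\vec0]\Leftarrow\emptyset$. All other table entries are initially undefined.
> 2. For $i=1,\dots,h$ and each $x\in\Lambda$, consider the candidates $T_{i-1}[x]$ and $T_{i-1}[x-v(f_i)]\cup\{f_i\}$. Among those that are defined, let $T_i[x]$ be the one that maximizes $\lambda(\mathcal U(\cdot))$, preferring the first in a tie.
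> 3. Return $T_h[s]$, or fail if it is undefined.

The analysis resembles that of the residual random greedy algorithm of Buchbinder et al. [2014].

**Lemma 2** *Algorithm 1 never fails when $s$ is the true target of $J$. If $\lambda$ is fixed, $J$ is a random block, and $s$ is its true target, then the output $\mathcal P$ satisfies*
$$\mathbb E[\lambda(\mathcal U(\mathcal P))]\ge\frac1r\Big(1-\frac1r\Big)\lambda(\mathcal U(\mathcal O)).$$

### 3.2 Learning Prices from Trial Blocks

Algorithm 2 processes a sequence of blocks and discounts an element whenever it is covered. The update is a discrete form of continuous greedy [Călinescu et al., 2011]. The blocks may overlap, because only the last selection is returned.

> **Algorithm 2: Selection after trials**
>
> **Input:** Blocks $J_1,\dots,J_\theta$ and targets $s_1,\dots,s_\theta\in\Lambda$
>
> **Output:** A set $\mathcal Q_\theta\subseteq J_\theta$ with $v(\mathcal Q_\theta)=s_\theta$, or failure
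>
> 1. Set $\lambda_0\Leftarrow\omega$.
> 2. For $i=1,\dots,\theta$:
>    - Let $\mathcal Q_i$ be the output of Algorithm 1 on $(J_i,s_i,\lambda_{i-1})$, and fail if it fails.
>    - Obtain $\lambda_i$ from $\lambda_{i-1}$ by multiplying the price of each $u\in\mathcal U(\mathcal Q_i)$ by $1-1/L$.
> 3. Return $\mathcal Q_\theta$.

Consider a run in which $\theta$ is uniform in $[M]$, the blocks are independent random blocks, and all targets are true. Let $p_u$ be the probability that its output covers $u$. Then $r$ independent runs would cover $u$ with probability at least $1-e^{-rp_u}$. The next lemma bounds the weighted sum of these quantities, a concave objective familiar from Poisson rounding [Dughmi et al., 2011].

**Lemma 3** *We have*
$$\sum_{u\in\mathcal U}\omega(u)(1-e^{-rp_u})\ge\Big(1-\frac1L\Big)\Big(1-\frac1r\Big)(1-e^{-1})\,opt.$$

### 3.3 The Algorithm for Coverage

To obtain a feasible solution, the last blocks of the $r$ runs must partition $\mathcal F$. The following lemma bounds the effect of this dependence. Define
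$$\eta_r=\frac2r\Big(1+\ln\frac r2\Big).$$

**Lemma 4** *Let $r\ge3$, and place each member of a finite set independently and uniformly into one of $I_1,\dots,I_r$. Let $\xi_1,\dots,\xi_r$ be independent random variables that are jointly independent of this partition. If each event $E_j$ is determined by $(I_j,\xi_j)$, then*
$$\Pr[\text{none of }E_1,\dots,E_r\text{ occurs}]\le\prod_{j=1}^r\big(1-(1-\eta_r)\Pr[E_j]\big).$$

No monotonicity is assumed, and $\eta_r$ does not depend on the size of the set. Some loss is unavoidable. For a large set of even size, each block has odd size with probability about $1/2$, but none does with probability about $2^{1-r}$.

> **Algorithm 3: The algorithm for range-constrained coverage**
>
> **Input:** An instance of range-constrained coverage and $\epsilon\in(0,0.5)$
>
> **Output:** A feasible solution, or a report of infeasibility
>
> 1. Let $r\ge3$ be the least integer with $\eta_r\le\epsilon/6$. Set $L\Leftarrow\lceil6/\epsilon\rceil$ and $M\Leftarrow rL$.
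> 2. Place each facility independently and uniformly into one of $I_1,\dots,I_r$.
> 3. Independently for each $j\in[r]$:
>    - Draw $\theta_j$ uniformly from $[M]$, and draw independent random blocks $J_{j,1},\dots,J_{j,\theta_j-1}$.
>    - Let $J_{j,\theta_j}$ be $I_j$, ordered by a fresh random permutation of $\mathcal F$.
> 4. For every assignment of targets from $\Lambda$ to all the blocks $J_{j,i}$:
>    - For each $j\in[r]$, run Algorithm 2 on $J_{j,1},\dots,J_{j,\theta_j}$ and call its output $\mathcal P_j$.
>    - Record $\bigcup_j\mathcal P_j$ if no run fails and this union is feasible.
> 5. Return a recorded set of maximum value, or report infeasibility if there is none.

**Theorem 1** *Given a feasible instance of range-constrained coverage with encoding length $N$, and $\epsilon\in(0,0.5)$, a randomized algorithm finds a feasible solution in $(2W)^{O(\epsilon^{-3}\log^2\epsilon^{-1})}N^{O(1)}$ time. With probability at least $5/6$, its value is at least $(1-e^{-1}-\epsilon)\,opt$. Infeasible instances are recognized within the same time.*

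**Proof** Only feasible sets are recorded, so infeasible instances are reported correctly. For a feasible instance, consider the iteration of step 4 in which all targets are true. By Lemma 2, no run fails. The sets $\mathcal P_j\subseteq I_j$ are disjoint and satisfy $v(\mathcal P_j)=v(\mathcal O\cap I_j)$. Their union $\mathcal H$ thus has $v(\mathcal H)=v(\mathcal O)$ and is recorded.

Fix $u\in\mathcal U$, and let $E_j$ be the event that $u\in\mathcal U(\mathcal P_j)$ in this iteration. Let $\xi_j$ comprise the random choices made for $j$ in step 3. Since $\mathcal O$ is fixed, the true target of a block is a function of that block alone. Hence $E_j$ is determined by $(I_j,\xi_j)$.

The block $J_{j,\theta_j}$ is a random block, independent of $\theta_j$ and of the preceding trial blocks, so $\Pr[E_j]=p_u$. Lemma 4 and inequality (1) give
$$\Pr[u\in\mathcal U(\mathcal H)]\ge1-e^{-(1-\eta_r)rp_u}\ge(1-\eta_r)(1-e^{-rp_u}).$$
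Each of $\eta_r$, $1/r$ and $1/L$ is at most $\epsilon/6$. Summing over $u$ and applying Lemma 3, we get
$$\mathbb E[\omega(\mathcal U(\mathcal H))]\ge(1-\epsilon/6)^3(1-e^{-1})\,opt\ge(1-e^{-1}-\epsilon/2)\,opt.$$

Assume $opt>0$, as otherwise there is nothing to prove about the value. The shortfall $opt-\omega(\mathcal U(\mathcal H))$ is nonnegative. By Markov's inequality, it exceeds $(e^{-1}+\epsilon)\,opt$ with probability at most
$$\frac{e^{-1}+\epsilon/2}{e^{-1}+\epsilon}\le1-\frac\epsilon2.$$
The best of $\lceil4/\epsilon\rceil$ independent executions of Algorithm 3 therefore misses the guarantee with probability at most $e^{-2}<1/6$.

Step 4 has at most $W^{rM}$ iterations. Each calls Algorithm 1 at most $rM$ times, and a call takes $W(N\epsilon^{-1})^{O(1)}$ time. Since $r=O(\epsilon^{-1}\log\epsilon^{-1})$, we have $rM=r^2L=O(\epsilon^{-3}\log^2\epsilon^{-1})$. □

### 3.4 Extensions to Clustering

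Let $\mathcal I$ be a feasible instance of `FkMed` or `FkMeans` with an optimal solution $\mathcal H^*$. We may assume $\beta_t\le k$ for all $t$. Let $(\tilde{\mathcal C},w)$ be given by Lemma 1. The next two lemmata adapt the reduction of Cohen-Addad et al. [2019].

A *search tuple* is a sequence $\mathbb B=(\mathcal B_1,\dots,\mathcal B_{k'})$ of nonempty subsets of $\mathcal F$ with $k'\in[k]$. A set *meets* $\mathbb B$ if it intersects every $\mathcal B_i$. Define
$$D_{\mathbb B}(c)=\min_{i\in[k']}\max_{f\in\mathcal B_i}\delta^\rho(c,f),\qquad D(\mathbb B)=\sum_{c\in\tilde{\mathcal C}}w(c)D_{\mathbb B}(c).$$

**Lemma 5** *In $(k\epsilon^{-1})^{O(k)}n^{O(1)}$ time, we can construct a list of search tuples containing a tuple $\mathbb B$ such that $\mathcal H^*$ meets $\mathbb B$ and $D(\mathbb B)\le(3^\rho+3\epsilon)\operatorname{cost}_w(\mathcal H^*)$.*

This list is built without reference to the labels. We now treat the sets $\mathcal B_i$ as additional labels.

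**Lemma 6** *Given a search tuple $\mathbb B$, we can construct in polynomial time an instance of range-constrained coverage on $\mathcal F$ such that*

*(i) $W\le(k+1)^{k+\ell+1}$,*

*(ii) its feasible solutions are exactly the feasible solutions to $\mathcal I$ that meet $\mathbb B$, and*

*(iii) each such solution $\mathcal H$ has value $D(\mathbb B)-\operatorname{cost}_w(\mathcal H)$.*

> **Algorithm 4: The algorithm for fair-range clustering**
>
> **Input:** An instance $\mathcal I$ and $\epsilon\in(0,0.5)$
>
> **Output:** A solution to $\mathcal I$
>
> 1. Compute the coreset of Lemma 1 and the list of Lemma 5.
> 2. For each listed tuple, apply Theorem 1 to the instance given by Lemma 6.
> 3. Among the solutions found, return one of minimum cost.

We can now prove the main result.

**Theorem 2** *Given a feasible instance of fair-range clustering in any metric space with $\rho\in\{1,2\}$, and $\varepsilon\in(0,0.5)$, there is a randomized algorithm running in*
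$$(2k)^{O((k+\ell)\varepsilon^{-3}\log^2\varepsilon^{-1})}\,n^{O(1)}$$
*time that, with probability at least $2/3$, returns a feasible solution with ratio $1+2e^{-1}+\varepsilon$ for `FkMed` and $1+8e^{-1}+\varepsilon$ for `FkMeans`.*

**Proof** Run Algorithm 4 with $\epsilon=\varepsilon/50$. The time bound follows from Lemma 5, Lemma 6(i) and Theorem 1. Every solution found is feasible by Lemma 6(ii).

Let $\mathbb B$ be the tuple promised by Lemma 5, and let $z=\operatorname{cost}_w(\mathcal H^*)$. With probability at least $2/3$, both the coreset construction and the call for $\mathbb B$ succeed. The set $\mathcal H^*$ is feasible for that call and has value $D(\mathbb B)-z$. The call therefore returns a set $\mathcal H$ with
$$D(\mathbb B)-\operatorname{cost}_w(\mathcal H)\ge(1-e^{-1}-\epsilon)(D(\mathbb B)-z).$$
Consequently,
$$\begin{aligned}\operatorname{cost}_w(\mathcal H)&\le z+(e^{-1}+\epsilon)(D(\mathbb B)-z)\\&\le z+(e^{-1}+\epsilon)(3^\rho-1+3\epsilon)z\\&\le\big(1+(3^\rho-1)e^{-1}+11\epsilon\big)z,\end{aligned}$$
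where the second step uses Lemma 5, and the last uses $3^\rho-1\le8$ and $e^{-1}+\epsilon\le1$.

By Lemma 1, passing to the original costs loses a factor of at most $(1+\epsilon)/(1-\epsilon)\le1+3\epsilon$. The coefficient of $z$ above is less than $5$, so
$$\operatorname{cost}(\mathcal H)\le\big(1+(3^\rho-1)e^{-1}+26\epsilon\big)\operatorname{cost}(\mathcal H^*).$$
Since $26\epsilon<\varepsilon$, the theorem follows. □

### 3.5 Optimality of the Dependence on the Labels

Call a CNF formula *sparse* if each clause has at most three literals and each variable occurs in at most four clauses. ETH implies that, for some $\sigma>0$, satisfiability of sparse formulas with $\nu$ variables cannot be decided in $O(2^{\sigma\nu})$ time [Tovey, 1984, Impagliazzo et al., 2001].

We compress the constraints of such a formula with detecting matrices, as Knop et al. [2020] did for integer programs. We also group the variables, so that $k$ is a constant.

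**Lemma 7** *There is an absolute constant $\gamma>0$ such that the following holds for every fixed integer $h\ge26$. A sparse formula with $\nu$ variables can be transformed, in $2^{10\nu/h}\nu^{O(1)}$ time, into a fair-range instance that is feasible if and only if the formula is satisfiable. The instance has*
$$k=26h,\qquad n=O(2^{10\nu/h}),\qquad\ell\le\gamma\nu/\log_2k+O(1),$$
*where the hidden constants depend on $h$.*

**Theorem 3** *Under ETH, there is a constant $c>0$ such that feasibility of fair-range instances cannot be decided in $g(k)\,k^{c\ell}n^{O(1)}$ time for any function $g$. In particular, no approximation ratio is achievable in that time. Under randomized ETH, the same holds for randomized algorithms.*

**Proof** Let $c=\sigma/(3\gamma)$, and suppose that an algorithm runs in $g(k)k^{c\ell}n^a$ time with $a\ge1$. Apply Lemma 7 with a fixed $h\ge\max\{26,30a/\sigma\}$. Then $g(k)$ is a constant, and both $k^{c\ell}$ and $n^a$ are $O(2^{\sigma\nu/3})$. Satisfiability of sparse formulas is thus decided in $2^{2\sigma\nu/3}\nu^{O(1)}$ time, a contradiction. □

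## 4 Conclusions

The optimal ratios for `FkMed` and `FkMeans` in general metrics can be reached by guessing a constant number of count vectors in place of a label pattern. For fixed $\varepsilon$, the labels contribute a factor of $k^{\Theta(\ell)}$ under ETH, as they do for feasibility.

Two questions remain open. The constant in our exponent grows as $\varepsilon$ decreases, and we do not know whether time $g(k,\varepsilon)k^{O(\ell)}n^{O(1)}$ is possible with an absolute constant. Also, Lemma 4 is applied to one universe element at a time, so our proof of Theorem 1 does not extend to general monotone submodular functions.

## 5 Broader Impact

These results are theoretical, and the exponents are too large for direct use. The algorithms enforce the given ranges exactly. Whether a choice of labels and ranges is fair must be judged in each application.

## A Proof of Lemma 2

Let $\mathcal P_i=T_i[v(\mathcal O\cap\{f_1,\dots,f_i\})]$. We have $\mathcal P_0=\emptyset$. If $\mathcal P_i$ is defined, then $\mathcal P_i\cup(\mathcal O\cap\{f_{i+1}\})$ is a candidate for $\mathcal P_{i+1}$. All these entries are therefore defined, which proves the first claim.

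Now run the algorithm on a uniformly random permutation $(f_1,\dots,f_m)$ of $\mathcal F$. Write
$$A=\lambda(\mathcal U(\mathcal O)),\qquad g_i=\mathbb E[\lambda(\mathcal U(\mathcal P_i))],\qquad\mathcal O_i=\mathcal O\setminus\{f_1,\dots,f_i\}.$$
Fix $i<m$ and condition on $f_1,\dots,f_i$. This determines $\mathcal P_i$, while $f_{i+1}$ is uniform among the other $m-i$ facilities. Comparing with the candidate above, the conditional expectation of $\lambda(\mathcal U(\mathcal P_{i+1}))-\lambda(\mathcal U(\mathcal P_i))$ is at least
$$\frac1{m-i}\sum_{f\in\mathcal O_i}\lambda\big(\mathcal U(f)\setminus\mathcal U(\mathcal P_i)\big)\ge\frac{\lambda(\mathcal U(\mathcal O_i))-\lambda(\mathcal U(\mathcal P_i))}{m-i}.$$
Each element of $\mathcal U(\mathcal O)$ lies in $\mathcal U(\mathcal O_i)$ with probability at least $(m-i)/m$. Taking expectations gives
$$g_{i+1}\ge\frac{m-i-1}{m-i}\,g_i+\frac Am.$$
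It follows by induction from $g_0=0$ that $g_i\ge\frac{i(m-i)}{m(m-1)}A$, because
$$i(m-i-1)+(m-1)\ge(i+1)(m-i-1).$$

A random block is distributed as the first $h$ terms of the permutation, where $h$ is an independent binomial variable with parameters $m$ and $1/r$. Counting ordered pairs of facilities gives $\mathbb E[h(m-h)]=m(m-1)\frac1r(1-\frac1r)$. Hence $\mathbb E[g_h]\ge\frac1r(1-\frac1r)A$. □

## B Proof of Lemma 3

Run Algorithm 2 on $M$ independent random blocks with true targets. Let $X_u$ be the number of indices $i\in[M]$ with $u\in\mathcal U(\mathcal Q_i)$. The run that defines $p_u$ is this run stopped at an independent uniform index, so $\mathbb E[X_u]=Mp_u$.

Let $\Phi_i=\omega(\mathcal U)-\lambda_i(\mathcal U)$. Then $\Phi_0=0$ and $\Phi_i-\Phi_{i-1}=\lambda_{i-1}(\mathcal U(\mathcal Q_i))/L$. No price ever increases, so $\lambda_{i-1}(\mathcal U(\mathcal O))\ge opt-\Phi_{i-1}$. The prices $\lambda_{i-1}$ are determined by $J_1,\dots,J_{i-1}$, which are independent of $J_i$. Lemma 2 thus yields
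$$\mathbb E[\Phi_i-\Phi_{i-1}\mid J_1,\dots,J_{i-1}]\ge\frac{1-1/r}{M}(opt-\Phi_{i-1}).$$
Iterating gives $\mathbb E[opt-\Phi_M]\le(1-\frac{1-1/r}M)^M opt\le e^{-(1-1/r)}opt$. By inequality (1),
$$\mathbb E[\Phi_M]\ge(1-1/r)(1-e^{-1})\,opt.\tag{2}$$

On the other hand, $\lambda_M(u)=\omega(u)(1-1/L)^{X_u}$. Jensen's inequality and $\ln(1-1/L)\ge-1/(L-1)$ give
$$\mathbb E\big[(1-1/L)^{X_u}\big]\ge(1-1/L)^{Lrp_u}\ge e^{-rp_u/(1-1/L)}.$$
Therefore
$$\mathbb E[\Phi_M]\le\sum_u\omega(u)\big(1-e^{-rp_u/(1-1/L)}\big)\le\frac1{1-1/L}\sum_u\omega(u)(1-e^{-rp_u}),$$
where the last step is inequality (1) with $\gamma=1-1/L$. Together with inequality (2), this proves the lemma. □

## C Proof of Lemma 4

Let $t=1/r$, $\kappa=2t<1$, and
$$\varphi(x)=x-\kappa\ln x.$$
The function $\varphi$ is convex, and it is strictly increasing on $[\kappa,\infty)$. It satisfies $\varphi(\kappa)=\eta_r$, $\varphi(1)=1$, and $\varphi(x)\ge x$ on $[\kappa,1]$. For a random variable $Z$ with values in $[\kappa,1]$, define $\langle Z\rangle\in[\kappa,1]$ by $\varphi(\langle Z\rangle)=\mathbb E[\varphi(Z)]$.

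**A two-point inequality.** We first show that if $a,b,c\in[\kappa,1]$ satisfy $\varphi(c)=t\varphi(a)+(1-t)\varphi(b)$, then
$$b\,e^{t(a/b-1)}\le c.\tag{3}$$
Set $z=a/b$ and $x=t(z-1)$. Since $0<z\le1/\kappa$, we have $-t\le x\le1/2$, and hence $e^x-1-x\le x^2$. Since $\max\{1,z\}\le1/b$, we also have
$$z-1-\ln z=\int_1^z\frac{y-1}{y}\,dy\ge\frac{(z-1)^2}{2\max\{1,z\}}\ge\frac{b(z-1)^2}2.$$
Now $\varphi(c)=b(1+x)-\kappa\ln b-\kappa t\ln z$, so
$$\begin{aligned}\varphi(be^x)-\varphi(c)&=b(e^x-1-x)-\kappa t(z-1-\ln z)\\&\le bt^2(z-1)^2-2t^2\cdot\frac{b(z-1)^2}2=0.\end{aligned}$$
If $be^x>c$, this contradicts the strict monotonicity of $\varphi$ on $[\kappa,\infty)$. Thus inequality (3) holds.

**A product inequality.** Identify the partitioned set with $[m]$. We claim that all functions $\psi_1,\dots,\psi_r$ from the subsets of $[m]$ to $[\kappa,1]$ satisfy
$$\mathbb E\Big[\prod_{j=1}^r\psi_j(I_j)\Big]\le\prod_{j=1}^r\langle\psi_j(I_j)\rangle.\tag{4}$$
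We use induction on $m$. For $m=0$, equality holds. For $m\ge1$, let $I_j'=I_j\setminus\{m\}$ and define
$$a_j=\langle\psi_j(I_j'\cup\{m\})\rangle,\qquad b_j=\langle\psi_j(I_j')\rangle,\qquad c_j=\langle\psi_j(I_j)\rangle.$$
The element $m$ joins $I_j$ with probability $t$, independently of $I_j'$. Hence $\varphi(c_j)=t\varphi(a_j)+(1-t)\varphi(b_j)$. We obtain
$$\begin{aligned}\mathbb E\Big[\prod_j\psi_j(I_j)\Big]&\le\sum_jt\,a_j\prod_{i\ne j}b_i\\&=\Big(\prod_jb_j\Big)\Big(1+\sum_jt(a_j/b_j-1)\Big)\\&\le\prod_jb_je^{t(a_j/b_j-1)}\\&\le\prod_jc_j.\end{aligned}$$
The first step conditions on the block that receives $m$ and applies the induction hypothesis. The second uses $rt=1$, the third uses $1+y\le e^y$, and the last is inequality (3).

**Application to events.** Let $\pi_j(I)=\Pr[E_j\mid I_j=I]$ and $\psi_j=1-(1-\kappa)\pi_j$, which takes values in $[\kappa,1]$. Given the partition, the events are independent. Thus
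$$\Pr[\text{no }E_j\text{ occurs}]=\mathbb E\Big[\prod_j(1-\pi_j(I_j))\Big]\le\mathbb E\Big[\prod_j\psi_j(I_j)\Big].$$
By convexity, $\varphi(\psi_j)\le(1-\pi_j)\varphi(1)+\pi_j\varphi(\kappa)=1-(1-\eta_r)\pi_j$. Since $x\le\varphi(x)$ on $[\kappa,1]$, it follows that
$$\langle\psi_j(I_j)\rangle\le\mathbb E[\varphi(\psi_j(I_j))]\le1-(1-\eta_r)\Pr[E_j].$$
Substituting this into inequality (4) completes the proof. □

## D Proof of Lemma 5

Let $p=|\tilde{\mathcal C}|$. We enumerate

- an integer $k'\in[k]$,
- a value $\Gamma\in\{w(c)\delta^\rho(c,f):c\in\tilde{\mathcal C},f\in\mathcal F\}$, and
- for each $i\in[k']$, clients $c_i,b_i\in\tilde{\mathcal C}$ and an integer $j_i\in\{0,\dots,\lceil p/\epsilon\rceil\}$.

For each choice we form the sets
$$\mathcal B_i=\Big\{f\in\mathcal F:\delta^\rho(c_i,f)\le\frac{j_i\,\epsilon\,\Gamma}{p\,w(b_i)}\Big\},$$
and list the tuple if they are all nonempty. There are $n^2(k\epsilon^{-1}\log n)^{O(k)}$ choices. This is $(k\epsilon^{-1})^{O(k)}n^{O(1)}$, because $(\ln n)^s\le s!\,n$ for every positive integer $s$.

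Assign each client of $\tilde{\mathcal C}$ to a nearest facility of $\mathcal H^*$. Let $f_1^*,\dots,f_{k'}^*$ be the facilities with nonempty clusters. In cluster $i$, let $c_i$ be a client nearest to $f_i^*$, and let $b_i$ be a client of maximum weight. Take $\Gamma=\max_cw(c)\delta^\rho(c,\mathcal H^*)$, so that $\Gamma\le\operatorname{cost}_w(\mathcal H^*)$.

Let $j_i$ be the least nonnegative integer for which $f_i^*\in\mathcal B_i$. It is within the enumerated range, since $\delta^\rho(c_i,f_i^*)\le\delta^\rho(b_i,f_i^*)\le\Gamma/w(b_i)$. The resulting tuple $\mathbb B$ is listed, and $\mathcal H^*$ meets it.

By the minimality of $j_i$, each $f\in\mathcal B_i$ has $\delta^\rho(c_i,f)\le\delta^\rho(c_i,f_i^*)+\epsilon\Gamma/(p\,w(b_i))$. For such an $f$ and a client $c$ of cluster $i$, we get
$$\begin{aligned}\delta^\rho(c,f)&\le3^{\rho-1}\big(\delta^\rho(c,f_i^*)+\delta^\rho(f_i^*,c_i)+\delta^\rho(c_i,f)\big)\\&\le3^\rho\delta^\rho(c,f_i^*)+\frac{3\epsilon\Gamma}{p\,w(c)}.\end{aligned}$$
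The first step uses the triangle inequality and convexity. The second uses the choices of $c_i$ and $b_i$, together with $\rho\le2$. The last expression therefore bounds $D_{\mathbb B}(c)$. Multiplying by $w(c)$ and summing over the $p$ clients gives
$$D(\mathbb B)\le3^\rho\operatorname{cost}_w(\mathcal H^*)+3\epsilon\Gamma\le(3^\rho+3\epsilon)\operatorname{cost}_w(\mathcal H^*).\qquad\square$$

## E Proof of Lemma 6

The vector $v(f)$ has the following coordinates:

- for each $t\in[\ell]$, the indicator of $t\in\tau(f)$, with range $[\alpha_t,\beta_t]$;
- for each $i\in[k']$, the indicator of $f\in\mathcal B_i$, with range $[1,k]$;
- the constant $1$, with range $[1,k]$.

Properties (i) and (ii) follow directly.

For each $c\in\tilde{\mathcal C}$, let $z_1<\dots<z_s=D_{\mathbb B}(c)$ be the distinct values of $\delta^\rho(c,f)$, over $f\in\mathcal F$, that do not exceed $D_{\mathbb B}(c)$. For each $j<s$, create a universe element $(c,j)$ of weight $w(c)(z_{j+1}-z_j)$. A facility $f$ covers it if $\delta^\rho(c,f)\le z_j$.

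If $\mathcal H$ meets $\mathbb B$, then $\delta^\rho(c,\mathcal H)\le D_{\mathbb B}(c)$, so $\delta^\rho(c,\mathcal H)=z_a$ for some $a\le s$. The covered elements $(c,j)$ are those with $a\le j<s$. Their weights sum to $w(c)(D_{\mathbb B}(c)-\delta^\rho(c,\mathcal H))$. Summing over $c$ proves (iii). □

## F Proof of Lemma 7

We use the following theorem of Lindström [1965]; see also Knop et al. [2020]. There is a constant $\gamma_0$ such that, for every $h\ge2$, some $0/1$ matrix $R$ with $h$ columns and at most $\gamma_0h/\log_2h$ rows is injective on $\{0,\dots,5\}^h$. As $h$ is fixed, we can find $R$ by exhaustive search.

**Equations.** We may assume that no clause is empty or repeats a literal. Introduce a binary unknown for each literal and two binary slack unknowns for each clause. Require the two literals of each variable to sum to $1$. Require the literals and slacks of each clause to sum to $3$.

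This system is solvable exactly when the formula is satisfiable. It has at most $10\nu$ unknowns and $5\nu$ equations. Each equation contains at most five unknowns, all with coefficient $1$, and each unknown occurs in at most five equations.

**Bundles and groups.** An equation shares an unknown with at most $20$ others. Color the equations greedily with $21$ colors, so that equations of one color share no unknown. Cut the color classes into at most $5\nu/h+21$ *bundles* of at most $h$ equations each. Pad each bundle to size $h$ with equations $0=0$.

Say that two unknowns conflict if they occur in a common bundle. Each unknown conflicts with fewer than $25h$ others. Color the unknowns greedily with $25h$ colors, and cut the color classes into at most $26h$ conflict-free *groups* of size at most $\lceil10\nu/h\rceil$. Add empty groups to obtain exactly $k=26h$ groups.

**The instance.** Create one facility for each group and each binary assignment to its unknowns. Add one client, and let all distances be $1$. Give the facilities of each group a common label with range $[1,1]$. A solution then corresponds to an assignment to all the unknowns.

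For a facility $f$ and a bundle $B$, let $x_{f,B}\in\mathbb Z^h$ be the contribution of the assignment $f$ to the left-hand sides of $B$. At most one unknown of its group occurs in $B$, and that unknown occurs in only one equation of $B$. Thus $x_{f,B}$ is zero or a unit vector, and $Rx_{f,B}$ is a $0/1$ vector.

Create one label for each bundle $B$ and each row of $R$. Give it to $f$ if the corresponding entry of $Rx_{f,B}$ is $1$. Set both of its bounds to the corresponding entry of $Ry_B$, where $y_B$ is the vector of right-hand sides of $B$.

A set $\mathcal H$ with one facility per group is feasible exactly when $R\sum_{f\in\mathcal H}x_{f,B}=Ry_B$ for every bundle $B$. Both $\sum_{f\in\mathcal H}x_{f,B}$ and $y_B$ lie in $\{0,\dots,5\}^h$. By injectivity, feasibility is therefore equivalent to solving the system.

Finally, $n\le1+k\,2^{\lceil10\nu/h\rceil}$ and
$$\ell\le k+\Big(\frac{5\nu}h+21\Big)\frac{\gamma_0h}{\log_2h}\le\frac{10\gamma_0\nu}{\log_2k}+O(1),$$
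where the last step uses $k\le h^2$. The construction takes time polynomial in $\nu$ per facility, so the lemma holds with $\gamma=10\gamma_0$. □
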